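\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\bm 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eP}{\varepsilon_P}
\newcommand{\er}{\varepsilon_r}
\newcommand{\eev}{\varepsilon_{\mathsf{eval}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\var}{\mathsf{var}}

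\title{Exact Federated Natural Policy Gradient in Heterogeneous Environments:\\
A Tight Regularization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated reinforcement learning with heterogeneous environments, each agent has a private transition kernel and a private reward, and the agents seek one stationary policy that maximizes their average value. Known guarantees for this problem stop at a stationary point or at an error floor that grows with the heterogeneity. It has been open when the floor can be removed.

We answer this question for entropy-regularized tabular problems, up to universal constants. Suppose that the kernels differ by at most $\eP$ and the rewards by at most $\er$, and let $\Delta=\er/(1-\gamma)+\eP/(1-\gamma)^2$, where $\gamma$ is the discount factor. If the regularization parameter satisfies $\tau\ge C\Delta$, a fully decentralized natural policy gradient method converges linearly to the exact global optimum, at a nearly dimension-free rate. If $\tau\le c\Delta$, approximate optimization is NP-hard with two agents and two actions, however small $\eP>0$ is. The algorithm extends the log-policy gossip and Q-tracking of Yang, Cen, Wei, Chen and Chi, which require a common kernel. The tight threshold comes from a maximal inequality for the ratio of two visitation distributions.
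\end{abstract}

\tableofcontents

\section{Introduction}

Federated reinforcement learning (RL) lets several agents train a common policy while keeping their data private. The agents rarely face the same dynamics. Robots wear differently, and patients at different hospitals respond differently to a treatment. In the model of \citet{jin}, each agent therefore has its own Markov decision process (MDP), and the goal is the stationary policy with the largest average value.

If only the rewards differ, the average value is the value of a single MDP. For that case, \citet{yang} designed a federated natural policy gradient (FedNPG) method that finds the global optimum over any connected network. Their agents average the logarithms of their policies and track the average Q-function. The geometric mean of the local policies then performs a centralized natural policy gradient (NPG) step with a small error, which is controlled entry by entry.

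If the kernels differ too, the average value is no longer the value of an MDP on the same state space. Existing analyses reach either a stationary point \citep{wang} or a policy whose suboptimality is bounded in terms of the heterogeneity \citep{jin,labbi}. The second kind of guarantee has an error floor even under entropy regularization. \citet{labbi} name this heterogeneity bias as an important open direction and suggest control variates as a remedy. This leads to the following question.
\begin{center}
\emph{When can agents with \textbf{different dynamics} efficiently find the \textbf{exactly optimal} common policy?}
\end{center}

\subsection{Our contributions}

Let $\eP$ and $\er$ bound the differences between kernels and between rewards (Definition~\ref{def:het}). We show that the answer is determined by how the entropy regularization parameter $\tau$ compares with
\begin{equation}\label{eq:Delta}
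\Delta\coloneqq\frac{\er}{1-\gamma}+\frac{\eP}{(1-\gamma)^2}.
\end{equation}
\begin{itemize}
\item We propose weighted FedNPG. It keeps the log-policy gossip of FedNPG and estimates the global natural gradient as the ratio of two tracked averages.
\item For $\tau\ge C\Delta$, the optimal common policy is unique, and every agent's value converges linearly to the optimum (Theorem~\ref{thm:exact}). The constant $C$ is universal. The iteration complexity depends on the state and action spaces only through logarithms of $|\cA|$ and of the smallest initial probability. Inexact policy evaluation adds an error proportional to the evaluation error (Theorem~\ref{thm:inexact}).
\item For $\tau\le c\Delta$ and arbitrarily small $\eP>0$, there is a fixed accuracy that no polynomial-time algorithm attains unless $\mathsf P=\mathsf{NP}$ (Theorem~\ref{thm:hard}). The threshold is thus tight in $\er$, $\eP$ and $\gamma$ simultaneously.
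\end{itemize}
The main step is a performance difference inequality for the average value (Lemma~\ref{lm:key}). It bounds the error caused by heterogeneity by $O(\Delta)$ times a Kullback--Leibler (KL) divergence between the two policies. This error vanishes at the optimum, so it leaves no floor. Table~\ref{tb} compares the guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
setting & algorithm & guarantee\\
\midrule
$\eP=0$ & FedNPG \citep{yang} & global optimum\\
$\eP>0$, $\tau=0$ & QAvg, PAvg \citep{jin} & error floor\\
$\eP>0$, $\tau=0$ & momentum methods \citep{wang} & stationary point\\
$\eP>0$, $\tau\ge0$ & FedPG \citep{labbi} & error floor\\
\midrule
$\eP>0$, $\tau\ge C\Delta$ & weighted FedNPG (Theorem~\ref{thm:exact}) & global optimum, linear rate\\
$\eP>0$, $\tau\le c\Delta$ & any efficient method (Theorem~\ref{thm:hard}) & error floor unless $\mathsf P=\mathsf{NP}$\\
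\bottomrule
\end{tabular}
\caption{Guarantees for learning one policy in several tabular environments. The last row is a worst-case statement for $\gamma\ge1/2$ and $\eP\le1-\gamma$.}\label{tb}
\end{table}

\subsection{Related work}

\paragraph{Federated RL with heterogeneous dynamics.}
The closest work is \citet{labbi}. They prove linear convergence of entropy-regularized federated policy gradient down to a floor, with stochastic gradients and local updates. Their benchmark is the average of the agents' individual optimal values, which a common policy cannot attain in general. Exact convergence must be measured against the best common policy, which is the benchmark of \citet{jin} and the one used here. Federated Q-learning \citep{jin} and federated SARSA \citep{mangold} converge to fixed points of averaged equations, which need not maximize the average value. \citet{zeng} obtain global optimality under an assumption that matches the agents' visitation distributions.

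\paragraph{Multi-model MDPs.}
Optimizing one policy over several unrestricted MDPs is NP-hard \citep{buchholz,steimle}. Theorem~\ref{thm:hard} locates this hardness on the scale of heterogeneity and regularization. The weights in our update are those used for finite-horizon coordinate ascent by \citet{su}, whose guarantee is local.

\paragraph{Benign landscapes.}
Policy gradient converges globally for a family of sufficiently similar linear-quadratic systems \citep{fujinami}. Sufficiently strong entropy regularization gives a unique limit in decentralized partially observable problems \citep{forkel} and global optimality in networked multi-agent RL \citep{zhang}. These are sufficient conditions for different models.

\paragraph{Tools.}
The combination of log-policy gossip, Q-tracking and an entrywise error recursion is due to \citet{yang}, and builds on dynamic average consensus \citep{zhu}. Estimating a weighted average by a ratio of two averages goes back to \citet{kempe}. The KL potential is standard for NPG \citep{agarwal,lan}, and \citet{cen} proved linear convergence under entropy regularization for a single MDP. The proof of Lemma~\ref{lm:key} uses a total variance bound as in \citet{azar}, the stopping-time proof of the Carleson embedding theorem, and a discrete version of the forward--backward martingale decomposition of \citet{lyons}.

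\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$. A bold symbol stacks the corresponding quantities of all agents, and $\one$ is the all-ones vector in $\R^N$. At a given state $s$, we abbreviate $\sum_a\pi(a|s)f(s,a)$ to $\ip{\pi}{f}$. Scalar functions act on arrays entrywise, and $\widetilde O$ hides logarithmic factors.

\section{Model and backgrounds}

\subsection{Entropy-regularized MDPs}

There are $N$ agents. They share a finite state space $\cS$, a finite action space $\cA$ with $|\cA|\ge2$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Agent $n$ has a kernel $P_n(\cdot|s,a)$ and a reward $r_n(s,a)\in[0,1]$. All policies are stationary and may be randomized. The soft value function, the soft Q-function and the visitation distribution of $\pi$ in environment $n$ are
\begin{gather*}
V_n^\pi(s)=\E_n\Big[\sum_{j\ge0}\gamma^j\big(r_n(s_j,a_j)-\tau\log\pi(a_j|s_j)\big)\,\Big|\,s_0=s\Big],
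\qquad Q_n^\pi=r_n+\gamma P_nV_n^\pi,\\
d_n^\pi(s)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\PP_n(s_j=s),\qquad s_0\sim\rho.
\end{gather*}
We use the customary normalization $0\le\tau\le1/\log|\cA|$ throughout, and set
\[
H\coloneqq\frac1{1-\gamma},\qquad B\coloneqq2H.
\]
Then $V_n^\pi$ and $Q_n^\pi$ take values in $[0,B]$.

\subsection{Federated RL with heterogeneous environments}

The agents want to maximize
\[
J(\pi)\coloneqq\frac1N\sum_{n=1}^N\E_{s\sim\rho}V_n^\pi(s).
\]
A maximizer $\pi^\star$ exists by compactness, and we write $J^\star=J(\pi^\star)$.

\begin{definition}[heterogeneity]\label{def:het}
The numbers $\eP$ and $\er$ satisfy $\|P_n(\cdot|s,a)-P_m(\cdot|s,a)\|_1\le\eP$ and $|r_n(s,a)-r_m(s,a)|\le\er$ for all $n,m,s,a$.
\end{definition}

The next two standard assumptions are in force throughout.

\begin{asmp}[initial distribution]
$\rho_{\min}\coloneqq\min_s\rho(s)>0$.
\end{asmp}

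\begin{asmp}[network]
The agents communicate through a symmetric, doubly stochastic matrix $\bm W\in[0,1]^{N\times N}$, whose off-diagonal entries vanish between non-neighbors. It satisfies $\sigma\coloneqq\|\bm W-\frac1N\one\one^\top\|_2<1$.
\end{asmp}

\subsection{Natural policy gradient for the average value}

Define
\begin{equation}\label{eq:pop}
d^\pi(s)=\frac1N\sum_nd_n^\pi(s),\qquad
b^\pi(n|s)=\frac{d_n^\pi(s)}{Nd^\pi(s)},\qquad
Q^\pi(s,a)=\sum_nb^\pi(n|s)Q_n^\pi(s,a).
\end{equation}
Thus $b^\pi(\cdot|s)$ is the posterior distribution of an agent's identity, given that the agent is found at $s$. For a policy with full support, let
\[
A^\pi=Q^\pi-\tau\log\pi-\ip{\pi}{Q^\pi-\tau\log\pi}.
\]
Under the softmax parameterization $\pi_\theta(a|s)\propto\exp\theta(s,a)$, the derivative of $J$ in $\theta(s,a)$ is $Hd^\pi(s)\pi(a|s)A^\pi(s,a)$. Up to a shift that depends only on the state, the NPG step with learning rate $\eta$ is
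\begin{equation}\label{eq:npg}
\theta\leftarrow(1-\eta\tau)\theta+\eta Q^{\pi_\theta}.
\end{equation}
With a common kernel, $b^\pi\equiv1/N$. In general the weights move with the policy, and a change at one state alters which agents matter at later states.

\section{Federated NPG methods for heterogeneous environments}

\subsection{Proposed algorithm}

By \eqref{eq:pop}, $Q^\pi$ is a ratio of two network averages. Agent $n$ can compute its share of both, namely
\[
z_n(\theta)(s,a)\coloneqq\big(d_n^{\pi_\theta}(s)Q_n^{\pi_\theta}(s,a),\ Bd_n^{\pi_\theta}(s)\big)\in\R^2.
\]
The factor $B$ puts the two coordinates on the same scale. Each agent keeps logits $\theta_n$ and a tracker $Z_n=(X_n,BY_n)$ of the average of these pairs. Algorithm~\ref{alg} uses the ratio $X_n/Y_n$ in place of $Q^\pi$ in \eqref{eq:npg}. An iteration takes two exchanges with neighbors, each of $O(|\cS||\cA|)$ numbers.

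\begin{algorithm}[ht]
\caption{Weighted FedNPG}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\eta$, regularization parameter $\tau$, mixing matrix $\bm W$.
\STATE \textbf{Initialize:} $\theta_n^{0}=0$, $z_n^0=z_n(\theta_n^0)$ and $\bm Z^{0}=\bm W^K\bm z^{0}$, where $K=\lceil\log(1/\eta)/(1-\sigma)\rceil$.
\FOR{$t=0,1,\dots$}
\STATE Let $\widehat Q_n^{t}$ be $X_n^{t}/Y_n^{t}$ clipped to $[0,B]$, with value $0$ wherever $Y_n^t\le0$.
\STATE Mix the logits: $\bm\theta^{t+1}=\bm W\big((1-\eta\tau)\bm\theta^{t}+\eta\widehat{\bm Q}^{t}\big)$.
\STATE Evaluate $z_n^{t+1}=z_n(\theta_n^{t+1})$ at each agent.
\STATE Update the trackers: $\bm Z^{t+1}=\bm W(\bm Z^{t}+\bm z^{t+1}-\bm z^{t})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\pi_n^t$ for the policy with logits $\theta_n^t$. The normalized geometric mean $\bar\pi^t$ of these policies has logits $\bar\theta^t=\frac1N\sum_n\theta_n^t$.

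\subsection{Global convergence above the threshold}

\paragraph{Convergence with exact policy evaluation.}
Let $\ell\coloneqq H\log(\ee H/\rho_{\min})$.

\begin{thm}[Linear convergence to the exact optimum]\label{thm:exact}
There are universal constants $C_\star,c_\star>0$ with the following property. Suppose that $\tau>0$ and
\begin{equation}\label{eq:cond}
\tau\ge C_\star\Delta,\qquad
0<\eta\le\eta_0\coloneqq\frac{c_\star\tau(1-\sigma)^2}{N^{3/2}\ell^{7/2}}.
\end{equation}
Then $\pi^\star$ is unique, and for all $t\ge0$ and $n\in[N]$,
\begin{align*}
\E_{s\sim d^{\pi^\star}}\KL{\pi^\star(\cdot|s)}{\bar\pi^t(\cdot|s)}&\le2\log|\cA|\cdot\ee^{-\eta\tau t/4},\\
J^\star-J(\pi_n^t)&\le\frac{6H\log|\cA|}{\eta}\,\ee^{-\eta\tau t/8}.
\end{align*}
\end{thm}

The proof is in Appendix~\ref{sec:analysis}. We make three observations.
\begin{itemize}
\item \emph{The threshold.} The condition on $\tau$ does not involve $N$, $|\cS|$, $|\cA|$, $\rho$ or the network. Once it holds, the heterogeneity does not affect the rate.
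\item \emph{Common kernel.} If $\eP=0$, the error term in Lemma~\ref{lm:key} is zero. The proof then applies to every $\tau>0$ and to arbitrary rewards, as in \citet{yang}.
\item \emph{The horizon.} The agents' Q-functions can differ by order $\Delta$ at a single state. The proof uses the stronger fact that the squared differences of their advantages sum to at most $\Delta^2$, in expectation, over a whole trajectory. This avoids an extra factor $\sqrt H$ in the threshold.
\end{itemize}

\begin{crl}[Communication complexity]
If $\tau\ge C_\star\Delta$ and $\eta=\eta_0>0$, every agent holds an $\varepsilon$-optimal policy after
\[
\widetilde O\left(\frac{N^{3/2}}{(1-\gamma)^{7/2}(1-\sigma)^2\tau^2}\,\log\frac1\varepsilon\right)
\]
rounds of communication, including the $K$ initial rounds.
\end{crl}

\paragraph{Convergence with inexact policy evaluation.}
Suppose now that $z_n^t$ is formed from estimates $\widetilde Q_n^t$ and $\widetilde d_n^t\in[0,1]^{\cS}$ such that, for all $n$ and $t$,
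\[
\big\|\widetilde Q_n^t-Q_n^{\pi_n^t}\big\|_\infty+2B\big\|\widetilde d_n^t-d_n^{\pi_n^t}\big\|_\infty\le\eev.
\]

\begin{thm}[Stability under evaluation errors]\label{thm:inexact}
If \eqref{eq:cond} holds and $\eev\le\eta\rho_{\min}$, then for all $t\ge0$ and $n\in[N]$,
\[
J^\star-J(\pi_n^t)\le\frac{6H}{\eta}\Big(\log|\cA|\cdot\ee^{-\eta\tau t/8}+\frac{\eev}{\eta\rho_{\min}}\Big).
\]
\end{thm}

The remaining error does not depend on the heterogeneity, and it tends to zero as the estimates improve. The proof is also in Appendix~\ref{sec:analysis}.

\subsection{Hardness below the threshold}

The next theorem applies even to a centralized algorithm that is given all the environments.

\begin{thm}[Hardness]\label{thm:hard}
Fix rational numbers $\gamma\in[1/2,1)$, $\eP\in(0,1-\gamma]$ and $\er\in[0,1]$, and let $0\le\tau\le10^{-5}\Delta$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a policy with
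\[
J^\star-J(\pi)\le\tfrac12\cdot10^{-5}\,\eP\Delta
\]
on all instances with these parameters. This remains true for $N=2$, $|\cA|=2$ and $\rho_{\min}\ge\zeta/|\cS|$, where $\zeta>0$ depends only on the fixed parameters.
\end{thm}

The proof, in Appendix~\ref{sec:hard}, is a reduction from \textsc{Max-Cut}. The theorem shows that a common kernel is a singular case. At $\eP=0$ no regularization is needed, whereas for every $\eP>0$ the threshold is at least of order $\er/(1-\gamma)$.

\section{Conclusions}

The heterogeneity bias of federated policy optimization can be removed efficiently when $\tau$ is at least a constant multiple of $\er/(1-\gamma)+\eP/(1-\gamma)^2$. Below a smaller multiple it cannot be removed in the worst case, unless $\mathsf P=\mathsf{NP}$. Above the threshold, log-policy gossip with visitation-weighted tracking suffices. The exact convergence concerns the regularized objective over stationary policies. We have not determined the best constant in the threshold, and we have not optimized the learning rate or the sample cost.

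\appendix

\section{Convergence analysis of weighted FedNPG}\label{sec:analysis}

\subsection{Preliminaries and key lemmas}

Let $L$ be a lifetime with $\PP(L\ge j)=\gamma^j$, independent of the trajectory. Then $d_n^\pi$ is the law of $s_L$ in environment $n$, and
\begin{equation}\label{eq:visits}
\E_n\sum_{j\le L}f(s_j)=H\sum_sd_n^\pi(s)f(s).
\end{equation}
An expectation over trajectories without a subscript also draws $n$ uniformly. Define
\[
D(\pi'\|\pi)\coloneqq\E_{s\sim d^{\pi'}}\KL{\pi'(\cdot|s)}{\pi(\cdot|s)}.
\]
By the chain rule, the KL divergence between the laws of $(n,L,s_0,a_0,\dots,s_L)$ under $\pi'$ and under $\pi$ equals $\gamma HD(\pi'\|\pi)$. Retaining only $(n,s_L)$ gives
\begin{equation}\label{eq:chain}
\KL{d^{\pi'}}{d^\pi}+\E_{s\sim d^{\pi'}}\KL{b^{\pi'}(\cdot|s)}{b^\pi(\cdot|s)}\le HD(\pi'\|\pi).
\end{equation}
We also use the scalar inequality
\begin{equation}\label{eq:scalar}
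(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y,
\end{equation}
which implies $\|\sqrt{p'}-\sqrt p\|_2^2\le\KL{p'}{p}$ for distributions $p',p$. Writing $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p)$ at each state and applying Cauchy--Schwarz yields
\begin{equation}\label{eq:hell}
\big|\E_{d^{\pi'}}\ip{\pi'-\pi}{f}\big|\le\|f\|_\infty D(\pi'\|\pi)+2\sqrt{D(\pi'\|\pi)\;\E_{d^{\pi'}}\ip{\pi}{f^2}}.
\end{equation}

The first lemma is the only place where the heterogeneity enters.

\begin{lm}[Performance difference under heterogeneity]\label{lm:key}
There is a universal constant $C_0\ge4$ such that the following holds whenever $H\eP\le1$. For every policy $\pi$ with full support and every policy $\pi'$,
\[
(1-\gamma)\big(J(\pi')-J(\pi)\big)=\E_{d^{\pi'}}\ip{\pi'-\pi}{A^\pi}-\tau D(\pi'\|\pi)+\cE,
\qquad|\cE|\le C_0\Delta\,D(\pi'\|\pi).
\]
If $\eP=0$, then $\cE=0$.
\end{lm}
\begin{proof}See Appendix~\ref{sec:pfkey}.\end{proof}

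For $p\in\{2,\infty\}$, let $\|f\|_{p,\theta}$ be the $L^p$ norm of $f$ under the distribution $d^{\pi_\theta}(s)\pi_\theta(a|s)$. If $f(s,a)$ is a vector, for instance a stack over agents, we first take its Euclidean norm at each $(s,a)$. Write $d^\theta=d^{\pi_\theta}$ and
\[
\Gamma\coloneqq10^3N^{3/2}B\ell,\qquad\delta\coloneqq1-\sigma.
\]

\begin{lm}[Sensitivity to the logits]\label{lm:smooth}
Let $p\in\{2,\infty\}$.
\begin{enumerate}
\item[(a)] If $\|\theta'-\theta\|_\infty\le r$, then $\|\log d^{\theta'}-\log d^\theta\|_\infty\le2\ell r$, and for every $f$,
\[
\|f\|_{p,\theta'}\le\ee^{2\ell r}\|f\|_{p,\theta},\qquad
\|f/d^{\theta'}\|_{p,\theta'}\le\ee^{2\ell r}\|f/d^\theta\|_{p,\theta}.
\]
\item[(b)] Let $\theta,\theta',\theta''$ have entries in $[0,B/\tau]$, with $\theta'$ and $\theta''$ within $1/\ell$ of $\theta$ entrywise. Then for every $c:\cS\to\R$,
\begin{align*}
\big\|\big(z_n(\theta'')-z_n(\theta')\big)/d^\theta\big\|_{p,\theta}&\le\frac{\Gamma}{3\sqrt N}\,\|\theta''-\theta'-c\|_{p,\theta},\\
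|J(\pi_{\theta'})-J(\pi_\theta)|&\le\ee^2HB\,\|\theta'-\theta\|_{2,\theta}.
\end{align*}
\end{enumerate}
\end{lm}
\begin{proof}See Appendix~\ref{sec:pfsmooth}.\end{proof}

We treat exact and inexact evaluation together by setting $\nu\coloneqq\eev/(\eta\rho_{\min})\in[0,1]$. Let $d^t$, $Q^t$, $A^t$ and $\|\cdot\|_{p,t}$ refer to the policy $\bar\pi^t$. Averaging the logit update gives
\begin{equation}\label{eq:mean}
\bar\theta^{t+1}=\bar\theta^t+\eta\big(Q^t-\tau\bar\theta^t+e^t\big),\qquad
e^t\coloneqq\frac1N\sum_n\widehat Q_n^t-Q^t.
\end{equation}
Here $Q^t-\tau\bar\theta^t$ differs from $A^t$ by a function of the state alone. With $\bar Z^t=\frac1N\sum_nZ_n^t$, define the consensus error, the tracking error and their combination by
\[
u_p^t=\|\bm\theta^t-\one\bar\theta^t\|_{p,t},\qquad
v_p^t=\big\|(\bm Z^t-\one\bar Z^t)/d^t\big\|_{p,t}+\sqrt NH\eta\nu,\qquad
\Omega_p^t=v_p^t+\frac{8\Gamma}{\delta}u_p^t.
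\]

\begin{lm}[Error recursion]\label{lm:track}
Suppose that $\eta\tau\le1$ and $\eta\Gamma\le\delta^2/54$. Then all logits lie in $[0,B/\tau]$ and $\|\theta_n^t-\bar\theta^t\|_\infty\le1/\ell$. For $p\in\{2,\infty\}$, we have $\|e^t\|_{p,t}\le3\Omega_p^t$, $\Omega_p^0\le\eta\Gamma$ and
\begin{equation}\label{eq:rec}
\Omega_p^{t+1}\le(1-\delta/4)\,\Omega_p^t+2\eta\Gamma\big(\|A^t\|_{p,t}+\nu\big).
\end{equation}
\end{lm}
\begin{proof}See Appendix~\ref{sec:pftrack}.\end{proof}

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:inexact}}

Take $C_\star=2C_0$. Then $H\eP\le\Delta\le\tau/8\le1$, so Lemma~\ref{lm:key} applies and gives $|\cE|\le\frac\tau2D(\pi'\|\pi)$. Define
\[
\beta=\frac{72\eta\Gamma B}{\delta},\qquad
\mu=\frac{864\eta}{\tau\delta},\qquad
\omega=\frac{32\mu\eta^2\Gamma^2}{\delta}.
\]
We have $1\le H\le\ell$, $\tau<3/2$ and $\eta\Gamma\le2000c_\star\tau\delta^2\ell^{-3/2}$. A small enough universal $c_\star$ therefore ensures the hypotheses of Lemma~\ref{lm:track}, together with
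\begin{equation}\label{eq:small}
2\eta B\le1,\quad
\eta\tau\le\frac\delta2,\quad
3\beta\sqrt H+8\eta B^2H\le\frac\tau8,\quad
\omega\le\frac{\eta\tau}4,\quad
44B\ell(4\eta^2+\omega)\le\frac\eta2.
\end{equation}
Fix any maximizer $\pi^\star$, and abbreviate
\[
d^\star=d^{\pi^\star},\qquad
D_t=D(\pi^\star\|\bar\pi^t),\qquad
\gap_t=(1-\gamma)\big(J^\star-J(\bar\pi^t)\big),\qquad
\alpha_t=\|A^t\|_{2,t}.
\]

\paragraph{Step 1: bounding the network errors.}
Since $Q^t-\tau\bar\theta^t$ takes values in $[-B,B]$, we have $\|A^t\|_\infty\le2B$. Iterating \eqref{eq:rec} with $p=\infty$ gives $\Omega_\infty^t\le24\eta\Gamma B/\delta$, and hence $\|e^t\|_\infty\le\beta$. For $p=2$, squaring \eqref{eq:rec} and using convexity gives
\begin{equation}\label{eq:sq}
(\Omega_2^{t+1})^2\le(1-\delta/4)(\Omega_2^t)^2+\frac{32\eta^2\Gamma^2}{\delta}(\alpha_t^2+\nu^2).
\end{equation}

\paragraph{Step 2: bounding the advantage by the optimality gap.}
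Let $\lambda=1/(8B\ell)$ and $\pi'=\bar\pi^t(1+\lambda A^t)$. This is a policy, because $\ip{\bar\pi^t}{A^t}=0$ and $|\lambda A^t|\le1/(4\ell)$. It has logits within $1/(2\ell)$ of $\bar\theta^t$, so Lemma~\ref{lm:smooth}(a) gives $d^{\pi'}\ge d^t/\ee$. At each state, the KL divergence is at most the chi-squared divergence, so $\KL{\pi'}{\bar\pi^t}\le\lambda^2\ip{\bar\pi^t}{(A^t)^2}$. Lemma~\ref{lm:key} now yields
\[
\gap_t\ge(1-\gamma)\big(J(\pi')-J(\bar\pi^t)\big)
\ge\big(\lambda-\tfrac32\tau\lambda^2\big)\E_{d^{\pi'}}\ip{\bar\pi^t}{(A^t)^2}
\ge\frac{\lambda}{2\ee}\alpha_t^2.
\]
Thus
\begin{equation}\label{eq:self}
\alpha_t^2\le44B\ell\,\gap_t.
\end{equation}

\paragraph{Step 3: contracting the KL divergence.}
Let $h=A^t+e^t-\ip{\bar\pi^t}{e^t}$. This is the centered version of $\frac1N\sum_n\widehat Q_n^t-\tau\bar\theta^t$, so $\ip{\bar\pi^t}{h}=0$ and $|h|\le2B$. By \eqref{eq:mean}, $\bar\pi^{t+1}\propto\bar\pi^t\ee^{\eta h}$. Using $\ee^x\le1+x+x^2$ for $|x|\le1$, we obtain
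\begin{equation}\label{eq:step}
D_{t+1}\le D_t-\eta\,\E_{d^\star}\ip{\pi^\star-\bar\pi^t}{A^t+e^t}+\eta^2\,\E_{d^\star}\ip{\bar\pi^t}{h^2}.
\end{equation}
By Lemma~\ref{lm:key},
\[
\E_{d^\star}\ip{\pi^\star-\bar\pi^t}{A^t}\ge\gap_t+\frac\tau2D_t.
\]
To bound the other terms, we pass from $d^\star$ to $d^t$. By \eqref{eq:chain}, $\|\sqrt{d^\star}-\sqrt{d^t}\|_2^2\le HD_t$. The triangle inequality then gives, for every $f$,
\[
\sqrt{\E_{d^\star}\ip{\bar\pi^t}{f^2}}\le\|f\|_{2,t}+\|f\|_\infty\sqrt{HD_t}.
\]
Combining this with \eqref{eq:hell} for $f=e^t$, and applying it directly to $f=h$, we find
\begin{align*}
\big|\E_{d^\star}\ip{\pi^\star-\bar\pi^t}{e^t}\big|
&\le3\beta\sqrt HD_t+2\sqrt{D_t}\,\|e^t\|_{2,t}
\le\Big(3\beta\sqrt H+\frac\tau8\Big)D_t+\frac8\tau\|e^t\|_{2,t}^2,\\
\E_{d^\star}\ip{\bar\pi^t}{h^2}&\le4\alpha_t^2+4\|e^t\|_{2,t}^2+8B^2HD_t.
\end{align*}
Substitute these bounds into \eqref{eq:step}, and use \eqref{eq:small} and $\|e^t\|_{2,t}\le3\Omega_2^t$. The result is
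\begin{equation}\label{eq:D}
D_{t+1}\le\Big(1-\frac{\eta\tau}4\Big)D_t-\eta\,\gap_t+4\eta^2\alpha_t^2+\frac{108\eta}{\tau}(\Omega_2^t)^2.
\end{equation}

\paragraph{Step 4: combining the recursions.}
Let $\Phi_t=D_t+\mu(\Omega_2^t)^2$, and note that $108\eta/\tau=\mu\delta/8$. Adding $\mu$ times \eqref{eq:sq} to \eqref{eq:D} gives
\[
\Phi_{t+1}\le\Big(1-\frac{\eta\tau}4\Big)D_t+\Big(1-\frac\delta8\Big)\mu(\Omega_2^t)^2-\eta\,\gap_t+(4\eta^2+\omega)\alpha_t^2+\omega\nu^2.
\]
By \eqref{eq:self} and \eqref{eq:small}, it follows that
\[
\Phi_{t+1}+\frac\eta2\gap_t\le\Big(1-\frac{\eta\tau}4\Big)\Phi_t+\frac{\eta\tau}4\nu^2.
\]
The initial policy is uniform, so $\Phi_0\le\log|\cA|+\mu\eta^2\Gamma^2\le2\log|\cA|$. By induction,
\[
\max\Big\{\Phi_t,\ \frac\eta2\gap_t\Big\}\le\Xi_t\coloneqq2\log|\cA|\cdot\ee^{-\eta\tau t/4}+\nu^2.
\]
For $\nu=0$, this is the first bound of Theorem~\ref{thm:exact}. Since $d^\star>0$, the exact iterates $\bar\pi^t$ converge to $\pi^\star$. The maximizer $\pi^\star$ was arbitrary, so it is unique.

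Finally, Lemma~\ref{lm:smooth}(b) and $\tau\log|\cA|\le1$ give
\[
|J(\pi_n^t)-J(\bar\pi^t)|\le\ee^2HBu_2^t\le\Omega_2^t\le\sqrt{\Xi_t/\mu}\le\eta^{-1/2}\big(\ee^{-\eta\tau t/8}+\nu\big).
\]
Adding $J^\star-J(\bar\pi^t)\le2H\Xi_t/\eta$ yields
\[
J^\star-J(\pi_n^t)\le\frac{6H}\eta\big(\log|\cA|\cdot\ee^{-\eta\tau t/8}+\nu\big).
\]
This proves both theorems. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

It is NP-hard to approximate \textsc{Max-Cut} within any constant factor larger than $16/17$ \citep{hastad}. Take a graph with $m$ edges and no isolated vertices. Let $\mathsf{mc}\ge1/2$ be the largest fraction of edges in a cut. Orient each edge $e=(i,j)$, and set $o_{e,i}=1$ and $o_{e,j}=-1$.

\paragraph{Step 1: constructing the environments.}
Label the two agents and the two actions by $\pm1$, and put $p=\eP/2$. The states are a start state $\mathsf o$, an auxiliary state $\mathsf u$, the vertices, the pairs $(e,c)$ with $c=\pm1$, two states $\mathsf z_{\pm1}$, and two absorbing states $\mathsf g$ and $\mathsf b$. The transitions are as follows.
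\begin{itemize}
\item From $\mathsf o$, both agents move to $\mathsf b$ with probability $1-p$. Otherwise agent $+1$ moves to a vertex $i$ drawn with probability $\deg(i)/(2m)$, and agent $-1$ moves to $\mathsf u$.
\item From a vertex $i$, action $a$ leads to $(e,a\,o_{e,i})$, where $e$ is a uniformly random edge at $i$. From $\mathsf u$, the next state is a uniformly random pair $(e,c)$.
\item From $(e,c)$, action $a$ leads to $\mathsf z_a$.
\item At $\mathsf z_k$, agent $n$ stays with probability $1-p$. Otherwise it moves to $\mathsf g$ if $n=k$, and to $\mathsf b$ if $n\ne k$.
\end{itemize}
Agent $n$ receives reward $1$ at $\mathsf g$, reward $\er$ at $\mathsf z_n$, and zero elsewhere. Definition~\ref{def:het} is satisfied. The unregularized value of $\mathsf z_k$ for agent $n$ is zero if $n\ne k$. If $n=k$, it is
\[
\lambda\coloneqq\frac{\er+\gamma pH}{1-\gamma+\gamma p}\ge\frac\Delta6,
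\]
where we used $\gamma\ge1/2$ and $p\le(1-\gamma)/2$.

\paragraph{Step 2: computing the objective.}
First let both agents start at $\mathsf o$, and call the resulting objective $J_{\mathsf o}$. Let $x_i$ and $y_{e,c}$ be the mean actions of a policy at $i$ and at $(e,c)$. For $e=(i,j)$, put $x_e=(x_i-x_j)/2$. Conditionally on not moving to $\mathsf b$ in the first step, agent $+1$ visits $(e,c)$ with probability $(1+cx_e)/(2m)$, and agent $-1$ does so with probability $1/(2m)$. The average discounted reward is therefore
\[
\frac{\gamma^3p\lambda}{2}\sum_{e,c}\frac1{2m}\Big[(1+cx_e)\frac{1+y_{e,c}}2+\frac{1-y_{e,c}}2\Big]
=\frac{\gamma^3p\lambda}2+\frac{\Lambda}{2m}\sum_{e,c}c\,x_ey_{e,c},
\]
where $\Lambda\coloneqq\gamma^3p\lambda/4\ge p\Delta/192$. The entropy bonus is at most $\tau H\log2$. With $J_0=\gamma^3p\lambda/2+\tau H\log2$, every policy satisfies
\begin{equation}\label{eq:upper}
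J_{\mathsf o}(\pi)\le J_0+\frac\Lambda m\sum_e|x_e|.
\end{equation}
Conversely, let $x_i=\pm1$ encode a maximum cut, let $y_{e,c}=c\,x_e$, and act uniformly at all other states. A trajectory visits vertices or pairs with probability at most $p$, and then at most twice. Hence
\begin{equation}\label{eq:lower}
\max_\pi J_{\mathsf o}(\pi)\ge J_0+\Lambda\,\mathsf{mc}-2p\tau\log2.
\end{equation}

\paragraph{Step 3: recovering a cut.}
Put $\varepsilon_0=10^{-5}p\Delta$ and $\zeta=\varepsilon_0/(4H)$. Let $\rho$ start at $\mathsf o$ with probability $1-\zeta$, and at a uniformly random state otherwise. Then $\rho_{\min}\ge\zeta/|\cS|$ and $|J-J_{\mathsf o}|\le2H\zeta=\varepsilon_0/2$. By \eqref{eq:upper} and \eqref{eq:lower}, every $\varepsilon_0$-optimal policy for $J$ satisfies
\[
\frac1m\sum_e|x_e|\ge\mathsf{mc}-\frac{2\varepsilon_0+2p\tau\log2}{\Lambda}\ge\mathsf{mc}-0.01\ge0.98\,\mathsf{mc}.
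\]
Split the vertices by comparing $x_i$ with a uniformly random threshold in $[-1,1]$. This cuts $e$ with probability $|x_e|$. The best threshold can be found in polynomial time, and it gives a $0.98$-approximate maximum cut. Since $0.98>16/17$, the theorem follows. \qed

\section{Proof of key lemmas}

\subsection{Proof of Lemma~\ref{lm:key}}\label{sec:pfkey}

We need the following statement about two Markov chains. It bounds the largest value of their visitation ratio along a trajectory.

\begin{lm}[Maximal inequality for visitation ratios]\label{lm:max}
Let $M$ and $M'$ be Markov kernels on $\cS$, with $M'(\cdot|s)$ absolutely continuous with respect to $M(\cdot|s)$ for all $s$. Let $d$ and $d'$ be their discounted visitation distributions from $\rho$. Then, for a universal constant $C_1$,
\[
\E_M\max_{j\le L}\bigg(\sqrt{\frac{d'(s_j)}{d(s_j)}}-1\bigg)^2\le C_1H\,\E_{s\sim d'}\KL{M'(\cdot|s)}{M(\cdot|s)}.
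\]
\end{lm}
\begin{proof}See Appendix~\ref{sec:pfmax}.\end{proof}

In the rest of this subsection, unprimed quantities and trajectories refer to $\pi$, and primed quantities refer to $\pi'$. We write $D=D(\pi'\|\pi)$, and $P_n^\pi$ for the kernel on states that $\pi$ induces in environment $n$.

\paragraph{Step 1: identifying the error.}
Telescoping $V_n$ along a trajectory of $\pi'$ gives the usual soft performance difference identity,
\[
(1-\gamma)\,\E_\rho[V_n'-V_n]=\E_{d_n'}\big[\ip{\pi'-\pi}{Q_n-\tau\log\pi}-\tau\KL{\pi'}{\pi}\big].
\]
Averaging over $n$ yields the identity in the lemma, with $\cE=\E_{d'}\ip{\pi'-\pi}{f}$ and
\[
f(s,a)=\sum_n\big(b'(n|s)-b(n|s)\big)g_n(s,a),\qquad g_n=(Q_n-Q_1)-(V_n-V_1).
\]
Subtracting $Q_1$ is allowed because $b'-b$ sums to zero. Subtracting a function of the state is allowed because $\pi'-\pi$ sums to zero. If $\eP=0$, then $b'=b$ and $\cE=0$.

\paragraph{Step 2: bounding the total variance.}
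Fix $n$. Let $q=Q_n-Q_1$ and $\bar q=V_n-V_1=\ip\pi q$. Then
\[
q=\big[r_n-r_1+\gamma(P_n-P_1)V_1\big]+\gamma P_n\bar q.
\]
Since $V_1\in[0,2H]$, the bracket is at most $\er+H\eP=(1-\gamma)\Delta$ in absolute value. It follows that $\|q\|_\infty\le\Delta$, so $\|g_n\|_\infty\le2\Delta$ and $\|f\|_\infty\le4\Delta$. By convexity, $q^2\le(1-\gamma)\Delta^2+\gamma P_n\bar q^2$. Therefore
\[
\var_n\coloneqq\ip\pi{g_n^2}=\ip\pi{q^2}-\bar q^2\le(1-\gamma)\Delta^2+\gamma P_n^\pi\bar q^2-\bar q^2.
\]
Telescoping gives $\E_n[\sum_{j\le L}\var_n(s_j)\mid s_0=s]\le\Delta^2$ for every $s$.

For $\cB\subseteq\cS$, restart the trajectory at its first visit to $\cB$. The strong Markov property and the memorylessness of $L$ give
\[
\E_n\sum_{j\le L}1_{\cB}(s_j)\var_n(s_j)\le\Delta^2\,\PP_n(s_j\in\cB\text{ for some }j\le L).
\]
Apply this to $\cB=\{G>x\}$ and integrate over $x>0$. For every $G:\cS\to[0,\infty)$, we obtain
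\begin{equation}\label{eq:carleson}
\E_n\sum_{j\le L}G(s_j)\var_n(s_j)\le\Delta^2\,\E_n\max_{j\le L}G(s_j).
\end{equation}

\paragraph{Step 3: reducing to maxima of visitation ratios.}
Define $G_n=(\sqrt{d_n'/d_n}-1)^2$ and $G=(\sqrt{d'/d}-1)^2$. Fix a state, and write $b_n=b(n|s)$ and $b_n'=b'(n|s)$. By Cauchy--Schwarz,
\[
f^2\le4\sum_n\big(\sqrt{b_n'}-\sqrt{b_n}\big)^2g_n^2.
\]
Moreover,
\[
\sqrt{d'}\big(\sqrt{b_n'}-\sqrt{b_n}\big)=\sqrt{\frac{d_n}N}\,\Big[\big(\sqrt{d_n'/d_n}-1\big)-\big(\sqrt{d'/d}-1\big)\Big].
\]
Hence $d'f^2\le\frac8N\sum_nd_n(G_n+G)g_n^2$. By \eqref{eq:visits} and \eqref{eq:carleson},
\begin{equation}\label{eq:f2}
\E_{d'}\ip\pi{f^2}\le\frac{8\Delta^2}{H}\cdot\frac1N\sum_n\E_n\Big[\max_{j\le L}G_n(s_j)+\max_{j\le L}G(s_j)\Big].
\end{equation}
Apply Lemma~\ref{lm:max} to $P_n^\pi$ and $P_n^{\pi'}$. By data processing, $\KL{P_n^{\pi'}}{P_n^\pi}\le\KL{\pi'}\pi$ at each state. Averaging over $n$ gives
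\begin{equation}\label{eq:Gn}
\frac1N\sum_n\E_n\max_{j\le L}G_n(s_j)\le C_1HD.
\end{equation}

\paragraph{Step 4: replacing the mixture by a Markov chain.}
A mixture of environments is not Markov, so Lemma~\ref{lm:max} does not apply directly to $G$. Define
\[
M(\cdot|s)=\sum_nb(n|s)P_n^\pi(\cdot|s),\qquad M'(\cdot|s)=\sum_nb'(n|s)P_n^{\pi'}(\cdot|s).
\]
Averaging the identities $d_n=(1-\gamma)\rho+\gamma d_nP_n^\pi$ gives $d=(1-\gamma)\rho+\gamma dM$. Thus $d$ is the visitation distribution of $M$, and likewise $d'$ is that of $M'$. Absolute continuity holds because $b$ and $\pi$ are positive.

We now compare hitting probabilities. Fix $\cB\subseteq\cS$, and let $\phi(s)$ be the probability that the chain $M$, started at $s$, visits $\cB$ by time $L$. Then $\phi=1$ on $\cB$ and $\phi=\gamma M\phi$ off $\cB$. Hence $\varphi\coloneqq\phi-\gamma M\phi\ge0$. Put $\phi_n=(I-\gamma P_n^\pi)^{-1}\varphi$. We have
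\[
\phi_n-\phi=\gamma(I-\gamma P_n^\pi)^{-1}(P_n^\pi-M)\phi,
\qquad\text{so}\qquad\|\phi_n-\phi\|_\infty\le\frac{H\eP}2\le\frac12.
\]
In particular, $\phi_n\ge1/2$ on $\cB$. Since $\varphi\ge0$, restarting at the first visit to $\cB$ gives
\[
\E_n\sum_{j\le L}\varphi(s_j)\ge\tfrac12\,\PP_n(s_j\in\cB\text{ for some }j\le L).
\]
By \eqref{eq:visits}, the average over $n$ of the left side is $H\sum_sd(s)\varphi(s)=\E_\rho\phi$. The average probability of visiting $\cB$ is therefore at most twice the probability under $M$. Integrating over the level sets of $G$ and applying Lemma~\ref{lm:max}, we get
\begin{equation}\label{eq:G}
\frac1N\sum_n\E_n\max_{j\le L}G(s_j)\le2\,\E_M\max_{j\le L}G(s_j)\le2C_1H\,\E_{d'}\KL{M'}{M}.
\end{equation}

A stochastic matrix whose rows are pairwise within $\epsilon$ in total variation contracts the KL divergence by the factor $\epsilon$ \citep{cohen}. For fixed $(s,a)$, apply this to the matrix with rows $P_n(\cdot|s,a)$, for which $\epsilon=\eP/2$. Data processing and the chain rule for the pair (action, next state) give
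\[
\KL{M'(\cdot|s)}{M(\cdot|s)}\le\KL{\pi'(\cdot|s)}{\pi(\cdot|s)}+\frac{\eP}2\KL{b'(\cdot|s)}{b(\cdot|s)}.
\]
By \eqref{eq:chain}, it follows that $\E_{d'}\KL{M'}M\le(1+H\eP/2)D\le\frac32D$.

\paragraph{Step 5: summing up.}
Substituting \eqref{eq:Gn} and \eqref{eq:G} into \eqref{eq:f2} gives $\E_{d'}\ip\pi{f^2}\le32C_1\Delta^2D$. By \eqref{eq:hell},
\[
|\cE|\le\big(4+2\sqrt{32C_1}\big)\Delta D.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:max}}\label{sec:pfmax}

Let $\psi(y)=y^2/(1+y)$ for $y\ge0$. This function is convex and increasing, with $\psi(0)=0$ and $\psi(cy)\le c^2\psi(y)$ for $c\ge1$. For such a function, the inequality of \citet{bdg} states that every martingale difference sequence $(\xi_j)$ satisfies
\begin{equation}\label{eq:bdg}
\E\,\psi\Big(\sup_k\Big|\sum_{j\le k}\xi_j\Big|\Big)\le C_{\mathsf{BDG}}\;\E\,\psi\Big(\Big(\sum_j\xi_j^2\Big)^{1/2}\Big),
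\end{equation}
with a universal constant $C_{\mathsf{BDG}}$. Write $\mathcal K=H\,\E_{d'}\KL{M'}M$.

\paragraph{Step 1: finding a forward and a backward martingale.}
Add a state $\partial$, and set $s_{-1}=s_{L+1}=\partial$. The expected number of traversals of each edge by the path $s_{-1},\dots,s_{L+1}$ is
\[
F(\partial,s)=\rho(s),\qquad F(s,\tilde s)=\gamma Hd(s)M(\tilde s|s),\qquad F(s,\partial)=d(s).
\]
Both marginals of $F$ equal $m$, where $m(s)=Hd(s)$ and $m(\partial)=1$. The probability of a path is the product of $F$ over its edges, divided by the product of $m$ over its interior vertices. The path is thus an excursion from $\partial$ of the chain that moves from $x$ to $y$ with probability $F(x,y)/m(x)$. By the same formula, its reversal is an excursion of the chain that moves from $y$ to $x$ with probability $F(x,y)/m(y)$.

Define $F'$ and $m'$ from $M'$ in the same way. Put $R(x)=m'(x)/m(x)$ and, on the support of $F$, put $R(x,y)=F'(x,y)/F(x,y)$. Then $R(\partial)=1$, $R(s)=d'(s)/d(s)$ and
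\[
\sum_y\frac{F(x,y)}{m(x)}R(x,y)=R(x),\qquad\sum_x\frac{F(x,y)}{m(y)}R(x,y)=R(y).
\]
For $-1\le j\le L$, let
\[
\xi_j=R(s_j,s_{j+1})-R(s_j),\qquad\tilde\xi_j=R(s_j,s_{j+1})-R(s_{j+1}).
\]
After padding with zeros, $\xi_{-1},\xi_0,\dots$ is a martingale difference sequence for the forward excursion. Likewise, $\tilde\xi_L,\tilde\xi_{L-1},\dots$ is one for the reversed excursion. Let $\xi^*$ and $\tilde\xi^*$ be the largest absolute partial sums of these two sequences.

Let $U$ be the largest value of $|R-1|$ over the vertices and edges of the path. It is bounded, because $\cS$ is finite. We have
\[
R(s_k)-1=\sum_{j<k}\xi_j-\sum_{j<k}\tilde\xi_j,\qquad R(s_k,s_{k+1})=R(s_k)+\xi_k.
\]
Each sum $\sum_{j<k}\tilde\xi_j$ is a difference of two backward partial sums. Therefore $U\le\xi^*+2\tilde\xi^*$.

\paragraph{Step 2: bounding both quadratic variations.}
Let
\[
\Sigma=\sum_{j=-1}^L\Big[\big(\sqrt{R(s_j,s_{j+1})}-\sqrt{R(s_j)}\big)^2+\big(\sqrt{R(s_j,s_{j+1})}-\sqrt{R(s_{j+1})}\big)^2\Big].
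\]
Apply \eqref{eq:scalar} to each term. The linear terms cancel in expectation, which leaves
\[
\E\Sigma\le\sum_{x,y}F'(x,y)\log\frac{R(x,y)}{R(x)}+\sum_{x,y}F'(x,y)\log\frac{R(x,y)}{R(y)}.
\]
The two sums are equal, because the two marginals of $F'$ coincide. In the first sum, edges at $\partial$ contribute zero, and on the other edges $R(s,\tilde s)/R(s)=M'(\tilde s|s)/M(\tilde s|s)$. That sum equals $\gamma\mathcal K$, and so $\E\Sigma\le2\mathcal K$.

For $x,y\in[0,1+U]$, we have $(x-y)^2\le4(1+U)(\sqrt x-\sqrt y)^2$. Both $\sum_j\xi_j^2$ and $\sum_j\tilde\xi_j^2$ are therefore at most $4Y^2$, where $Y\coloneqq\sqrt{(1+U)\Sigma}$.

\paragraph{Step 3: closing the inequality.}
By Step~1, $\psi(U)\le9\psi(\xi^*)+9\psi(\tilde\xi^*)$. Applying \eqref{eq:bdg} in both directions gives $\E\psi(U)\le C\,\E\psi(Y)$ for a universal constant $C\ge1$.

If $Y\le U/(2C)$, then convexity gives $\psi(Y)\le\psi(U)/(2C)$. Otherwise $\psi(Y)=\frac{1+U}{1+Y}\Sigma\le2C\Sigma$. Hence
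\[
\E\psi(U)\le\tfrac12\E\psi(U)+2C^2\,\E\Sigma,
\]
and so $\E\psi(U)\le8C^2\mathcal K$. Finally, for $x\ge0$,
\[
(\sqrt x-1)^2\le\frac{(x-1)^2}{1+x}\le2\psi(|x-1|).
\]
The lemma follows with $C_1=16C^2$. \qed

\subsection{Proof of Lemma~\ref{lm:smooth}}\label{sec:pfsmooth}

Fix $\theta$ and drop it from the notation. A dot denotes the derivative in a direction $g$. The derivative of $\log\pi$ is $\chi=g-\ip\pi g$. It satisfies $\|\chi\|_p\le2\|g-c\|_p$ for every $c:\cS\to\R$. Since $d(s)\ge\rho_{\min}/H$ and $\gamma^k\le\ee^{-k/H}$,
\begin{equation}\label{eq:age}
\E[L\mid s_L=s]\le\sum_{k\ge1}\min\Big\{1,\frac{\gamma^k}{d(s)}\Big\}\le H\log\frac{\ee}{d(s)}\le\ell.
\end{equation}

\paragraph{Step 1: differentiating the visitation distributions.}
Let $S=\sum_{j<L}\chi(s_j,a_j)$. Then $\dot d_n(s)=\E_n[S\,1\{s_L=s\}]$, so
\[
\frac1{Nd(s)}\sum_n|\dot d_n(s)|\le\E\big[|S|\bigm|s_L=s\big].
\]
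By \eqref{eq:age}, the right side is at most $\ell\|\chi\|_\infty$. The summands of $S$ are martingale differences, so the squared $L^2$ norm of the right side is at most $\E S^2=\gamma H\|\chi\|_2^2$. Thus, for both values of $p$,
\[
\|\dot d/d\|_p\le\ell\|\chi\|_p,\qquad\|\dot d_n/d\|_p\le N\ell\|\chi\|_p.
\]
Along the segment from $\theta$ to $\theta'$ in part (a), $\log d$ changes by at most $2\ell r$, and $\log\pi$ changes by at most $2r$. The weights $d\pi$ and $\pi/d$ therefore change by a factor of at most $\ee^{4\ell r}$. This proves (a).

\paragraph{Step 2: differentiating the Q-functions.}
Suppose that $\theta$ has entries in $[0,B/\tau]$. Differentiating the Bellman equations and using $\ip\pi\chi=0$ gives
\[
\dot Q_n=\gamma P_n\dot V_n,\qquad\dot V_n=\ip\pi{\dot Q_n}+\ip\pi{\chi\,(Q_n-\tau\theta)}.
\]
Since $|Q_n-\tau\theta|\le B$, it follows that $|\dot J|\le HB\|\chi\|_2\le HB\|g\|_2$ and
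\[
|\dot Q_n(s,a)|\le B\,\E_n\Big[\sum_{j\ge1}\gamma^j|\chi(s_j,a_j)|\Bigm|s_0=s,\,a_0=a\Big].
\]
Hence $\|\dot Q_n\|_\infty\le BH\|\chi\|_\infty$. By Cauchy--Schwarz and \eqref{eq:age},
\begin{align*}
\frac1N\sum_n\E_{d_n}\ip\pi{\dot Q_n^2}
&\le B^2H(1-\gamma)\sum_{k\ge1}k\gamma^k\,\E\chi(s_k,a_k)^2\\
&=B^2H\,\E\big[L\,\chi(s_L,a_L)^2\big]\le B^2H\ell\|\chi\|_2^2.
\end{align*}
Using $d_n\le Nd$ and $H\le\ell$, we conclude that $\|d_n\dot Q_n/d\|_p\le NB\ell\|\chi\|_p$ for both values of $p$.

\paragraph{Step 3: integrating.}
We have $|\dot z_n|\le2B|\dot d_n|+d_n|\dot Q_n|$, so $\|\dot z_n/d\|_p\le6NB\ell\|g-c\|_p$. Integrate along the segment from $\theta'$ to $\theta''$. By (a), converting the norm on each side to the norm at $\theta$ costs a factor of at most $\ee^2$. Since $6\ee^4\le10^3/3$, this proves the first bound in (b). Integrating the bound on $\dot J$ from $\theta$ to $\theta'$ proves the second. \qed

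\subsection{Proof of Lemma~\ref{lm:track}}\label{sec:pftrack}

\paragraph{Step 1: keeping the logits close.}
Each entry of $\tau\theta_n^{t+1}$ is a convex combination of entries of $\tau\bm\theta^t$ and $\widehat{\bm Q}^t$. By induction, all logits lie in $[0,B/\tau]$. Hence $\|\bar\theta^{t+1}-\bar\theta^t\|_\infty\le\eta B$. Next,
\begin{equation}\label{eq:cons}
\bm\theta^{t+1}-\one\bar\theta^{t+1}=\big(\bm W-\tfrac1N\one\one^\top\big)\big[(1-\eta\tau)(\bm\theta^t-\one\bar\theta^t)+\eta(\widehat{\bm Q}^t-\one Q^t)\big].
\end{equation}
Since $|\widehat Q_n^t-Q^t|\le B$, this gives $u_\infty^t\le\eta\sqrt NB/\delta$. Both $\theta_n^t$ and $\theta_n^{t+1}$ are thus within $2\eta\sqrt NB/\delta\le1/\ell$ of $\bar\theta^t$, and Lemma~\ref{lm:smooth}(b) applies at $\theta=\bar\theta^t$.

\paragraph{Step 2: bounding the error of the ratio.}
Fix $p$ and $t$. Abbreviate $u=u_p^t$, $v=v_p^t$, $\alpha=\|A^t\|_{p,t}$ and $w=\|\widehat{\bm Q}^t-\one Q^t\|_{p,t}$. The evaluation error satisfies, entrywise,
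\begin{equation}\label{eq:eval}
|z_n^k-z_n(\theta_n^k)|\le\eev=\eta\nu\rho_{\min}\le H\eta\nu\,d^t\qquad\text{for all }k.
\end{equation}
At every entry we also have
\[
|\widehat Q_n^t-Q^t|\le\frac2{d^t}\big(|X_n^t-d^tQ^t|+B|Y_n^t-d^t|\big)\le\frac3{d^t}\Big|Z_n^t-\frac1N\sum_mz_m(\bar\theta^t)\Big|.
\]
Indeed, if $Y_n^t\ge d^t/2$, the first inequality follows from $X_n^t-Q^tY_n^t=(X_n^t-d^tQ^t)-Q^t(Y_n^t-d^t)$, since clipping cannot increase the error. Otherwise the middle expression is at least $B$.

Double stochasticity gives the tracking invariant $\bar Z^t=\frac1N\sum_mz_m^t$. Lemma~\ref{lm:smooth}(b) and \eqref{eq:eval} then show that
\[
\Big\|\Big(\bar Z^t-\frac1N\sum_mz_m(\bar\theta^t)\Big)\Big/d^t\Big\|_{p,t}\le\frac{\Gamma u}{3\sqrt N}+H\eta\nu.
\]
Stacking over the agents, we obtain
\begin{equation}\label{eq:w}
\|e^t\|_{p,t}\le w\le3v+\Gamma u\le3\Omega_p^t.
\end{equation}

\paragraph{Step 3: establishing the recursion.}
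Let $u^+$ and $v^+$ be the errors at iteration $t+1$, but measured with $d^t$ and $\|\cdot\|_{p,t}$. By \eqref{eq:cons}, $u^+\le\sigma u+\eta w$. By \eqref{eq:mean}, after subtracting a function of the state, $\theta_n^{t+1}-\theta_n^t$ has norm at most
\[
u^++u+\eta(\alpha+w)\le2u+2\eta w+\eta\alpha.
\]
The tracker update, Lemma~\ref{lm:smooth}(b) and \eqref{eq:eval} give
\[
v^+\le\sigma v+\frac\Gamma3(2u+2\eta w+\eta\alpha)+3\sqrt NH\eta\nu.
\]
Inserting \eqref{eq:w} and using $\eta\Gamma\le1$ yields the linear system
\[
\begin{pmatrix}u^+\\v^+\end{pmatrix}\le
\begin{pmatrix}\sigma+\eta\Gamma&3\eta\\2\Gamma&\sigma+3\eta\Gamma\end{pmatrix}
\begin{pmatrix}u\\v\end{pmatrix}+
\begin{pmatrix}0\\\eta\Gamma(\alpha+\nu)\end{pmatrix}.
\]
Since $\eta\Gamma\le\delta^2/54$,
\begin{align*}
v^++\frac{8\Gamma}\delta u^+
&\le\Big(\sigma+\frac{27\eta\Gamma}\delta\Big)v+\Big(\sigma+\eta\Gamma+\frac\delta4\Big)\frac{8\Gamma}\delta u+\eta\Gamma(\alpha+\nu)\\
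&\le\Big(1-\frac\delta2\Big)\Omega_p^t+\eta\Gamma(\alpha+\nu).
\end{align*}
By Lemma~\ref{lm:smooth}(a), passing to the norms of iteration $t+1$ costs a factor of at most $\ee^{2\ell\eta B}\le1+\delta/4$. This proves \eqref{eq:rec}.

Finally, $u_p^0=0$ and $\sigma^K\le\eta$. Since $\sum_n|z_n(0)|\le\sqrt2NBd^0$ at every entry, \eqref{eq:eval} gives
\[
\Omega_p^0=v_p^0\le\eta\big(\sqrt2NB+2\sqrt NH\big)\le\eta\Gamma.
\]
This completes the proof. \qed

\end{document}
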